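# The Pareto Loss of Aggregating Incomplete Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

When individuals rank only some of the alternatives, a transitive aggregated ranking may have to overrule a comparison on which all common evaluators agree. This study determines how many such comparisons must be overruled in the worst case. There are $m$ alternatives and $n$ individuals. Each individual evaluates at most a share $p\le 1/2$ of the alternatives, and every pair must have a common evaluator. Suppose that $np^2$ exceeds an absolute constant and $pm\ge(\ln n)^2$. Then the least loss over all evaluability profiles and all transitive rules is $m/p+m^2/(np^2)^2$, up to factors polylogarithmic in $mn$. If also $m\ge n^{C/p}$ for an absolute constant $C$, the least loss is within a constant factor of
$$m^2\Big(\frac1{np^2}+\frac{\ln n}{np}\Big)^2 .$$
Random profiles have losses of the same orders. In particular, if $n$ is large and $m\ge n^C$, almost every evaluability profile has a loss of order $(m\ln n/n)^2$.

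## 1 Introduction

Consider a committee that has to rank many grant proposals. No member can read them all, so each member ranks a subset. If everybody who has read two proposals prefers the first, the committee would like to rank the first higher. This requirement is the Pareto criterion.

Okumura (2024) characterizes the assignments of subsets, called evaluability profiles, under which a transitive rule can always meet this requirement. Every cycle of jointly evaluated pairs must be evaluated in full by one individual. The condition is demanding: if every pair has a common evaluator, it holds only when somebody evaluates everything.

We ask how much of the criterion can be kept when the condition fails. The *loss* of an evaluability profile is the number of unanimous comparisons that the best transitive rule overrules in the worst case. Thus, Okumura's theorem describes the profiles with zero loss. Let there be $m$ alternatives and $n$ individuals, each of whom evaluates about a share $p\le1/2$ of the alternatives. Put
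$$\lambda=np^2,\qquad \psi=\frac1{np^2}+\frac{\ln n}{np}.$$
Here $\lambda$ is roughly the average number of common evaluators of a pair. In this introduction, we assume that $\lambda$ exceeds a large constant and that $pm\ge(\ln n)^2$.

First, we give a lower bound that no choice of profile or rule can avoid. If everybody evaluates at most $pm$ alternatives and every pair has a common evaluator, the loss is at least a constant times $m/(p\ln n)+\psi^2m^2$. Second, we show that a random profile has loss $O(\psi^2m^2)$ when $m\ge n^{C/p}$. Third, without this restriction on $m$, we show that the lower bound is tight up to a power of $\ln(mn)$.

For $m\ge n^{C/p}$, there are therefore two regimes. If $p\le1/\ln n$, the least attainable loss, as a share of all pairs, is of order $1/\lambda^2$. If $p\ge 1/\ln n$, it is of order $(\ln n/(np))^2$.

The case $p=1/2$ corresponds to counting all evaluability profiles equally. From small cases, Okumura (2024, Section 4) suggests that possibility may be typical when alternatives greatly outnumber individuals. We find that impossibility is typical. However, for large $n$ and $m\ge n^C$, it affects only a share of order $(\ln n/n)^2$ of the pairs.

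Three lines of research are related to this study. First, the model is due to Ohbo et al. (2005). Ando et al. (2003) prove the conflict between transitivity and the Pareto criterion for peer ratings, and Xu et al. (2018) prove impossibility results for this criterion in conference peer review. Okumura (2026) shows how to test the condition of Okumura (2024) efficiently. These studies concern exact compliance. Our lower bound develops the cyclic profiles of Ando et al. and Okumura.

Second, Kalai (2002), Mossel (2012) and Keller (2012) prove quantitative versions of Arrow's theorem. They impose independence of irrelevant alternatives and bound the probability of intransitivity for random complete rankings. We impose transitivity, drop independence, and allow arbitrary incomplete rankings.

Third, Fox, Keevash and Sudakov (2010) show that a directed graph on $m$ nodes with no cycle of length at most $r$ becomes acyclic after deleting $O(m^2/r^2)$ arcs. This is the closest mathematical result that we know, and we adapt its layering argument. Applied directly at $p=1/2$ and $m\ge n$, it gives at best $O(m^2/(\ln n)^2)$, because unanimous cycles of length $O(\ln n)$ can occur.

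## 2 Model and technical results

### 2.1 Problems

Let $A$ be a set of $m\ge3$ alternatives and $V$ a set of $n\ge3$ individuals. An **evaluability profile** $\mathbf A=(A_v)_{v\in V}$ gives each individual a set $A_v\subseteq A$ of at least two alternatives. Let $V(a)=\{v: a\in A_v\}$. Let $u(\mathbf A)$ be the number of unordered pairs without a common evaluator. The profile is **non-trivial** if $u(\mathbf A)=0$.

A **$p$-random subset** contains each element independently with probability $p$. A **$p$-random profile** consists of $n$ independent $p$-random subsets of $A$; here we permit sets with fewer than two elements. An event holds **with high probability** if its probability tends to one as $m\to\infty$, uniformly over the permitted $n$ and $p$.

The letters $c$ and $C$ denote positive absolute constants, which may differ between statements. We use the standard Chernoff bounds for sums of independent indicators.

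### 2.2 Binary relations

We regard an asymmetric relation $D$ as a directed graph. A linear order **overrules** the arc $(a,b)$ if it places $b$ above $a$. Let $\beta(D)$ be the least number of arcs overruled by a linear order.

An asymmetric relation on $A$ is **admissible** if its restriction to every $A_v$ is acyclic. Let
$$\beta^*(\mathbf A)=\max\{\beta(D): D\text{ is admissible}\}.$$

A **half** of a finite set is a subset containing at least half of its elements. When $h$ sets are arranged in a cycle, the index $h+1$ means $1$.

**Lemma 1.** *Let $S_1,\dots,S_h$, $h\ge2$, be disjoint nonempty subsets of a finite linearly ordered set. For some $i$, a half of $S_i$ lies entirely below a half of $S_{i+1}$.*

**Proof.** Choose a median of each set, and let $S_i$ have the lowest one. Take the elements of $S_i$ weakly below its median and the elements of $S_{i+1}$ weakly above its median. **Q.E.D.**

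### 2.3 Aggregating ranking functions and their loss

Individual $v$ submits a weak order $R_v$ on $A_v$. A transitive **aggregating ranking function** (ARF) $f$ assigns a weak order on $A$ to every $\mathbf R=(R_v)_{v\in V}$.

Let $R^*(\mathbf R)$ consist of the pairs $(a,b)$ such that $V(a)\cap V(b)$ is nonempty and all its members strictly prefer $a$ to $b$. The **Pareto criterion** requires $f(\mathbf R)$ to place $a$ strictly above $b$ for each such pair. The **loss** of $\mathbf A$ is
$$L(\mathbf A)=\min_f\max_{\mathbf R}\big|\{(a,b)\in R^*(\mathbf R): f(\mathbf R)\text{ does not place $a$ strictly above $b$}\}\big|,$$
where $f$ ranges over the transitive ARFs.

**Lemma 2.** $\beta^*(\mathbf A)-u(\mathbf A)\le L(\mathbf A)\le\beta^*(\mathbf A)$.

**Proof.** On $A_v$, the relation $R^*(\mathbf R)$ is contained in the strict part of $R_v$. Hence it is admissible. Choosing a linear order that overrules the fewest of its arcs, as in Slater (1961), gives the upper bound.

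Conversely, let $D$ be admissible, and let each $R_v$ be a linear extension of the restriction of $D$ to $A_v$. All but at most $u(\mathbf A)$ arcs of $D$ belong to $R^*(\mathbf R)$. Breaking ties in $f(\mathbf R)$ creates no new violation, so there are at least $\beta(D)-u(\mathbf A)$ violations. **Q.E.D.**

### 2.4 Graphs

Let $G$ be the undirected graph joining two alternatives when they have a common evaluator. In a directed graph, $e(X,Y)$ denotes the number of arcs from $X$ to $Y$.

**Remark 1.** We can order $M$ nodes by repeatedly splitting a part $\Omega$ into $X$ and $\Omega\setminus X$ and placing $X$ lower. Each split overrules $e(X,\Omega\setminus X)$ arcs. Summing over the splits,
$$\sum|X||\Omega\setminus X|\le M^2/2,\qquad \sum\min\{|X|,|\Omega\setminus X|\}\le M\log_2M .$$
Indeed, each pair is separated at most once, and each node is on the smaller side at most $\log_2M$ times.

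We also use the theorem of Leighton and Rao (1999) on directed uniform flows.

**Remark 2.** Suppose that a directed graph on a set $\Omega$ of $N\ge2$ nodes satisfies $e(X,\Omega\setminus X)\ge\sigma|X||\Omega\setminus X|$ for all $X\subseteq\Omega$. Then $c\sigma/\ln N$ units of flow can be sent simultaneously from every node to every other node, with total flow at most one on each arc.

## 3 Results

We use two conditions.

**Condition 1.** *For every cycle of $G$, some individual evaluates all of its alternatives.*

Theorem 1 of Okumura (2024) states that $L(\mathbf A)=0$ if and only if Condition 1 holds. The second condition excludes small problems.

**Condition 2.** *$np^2\ge\lambda_0$ and $pm\ge(\ln n)^2$, where $\lambda_0$ is a sufficiently large absolute constant.*

Condition 2 makes $n$, $m$ and $pm$ large. Its first part is mild, since a non-trivial profile with all $|A_v|\le pm$ requires $np^2\ge1$.

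### 3.1 A lower bound for every profile

**Example 1.** There are $n$ departments with $z$ candidates each. Individual $i$ evaluates all candidates outside department $i$. Let $D$ contain all arcs from department $i$ to department $i+1$, for every $i$. Each cycle of $D$ visits every department, so $D$ is admissible. By Lemmas 1 and 2, the loss is at least $z^2/4=m^2/(4n^2)$.

The first theorem finds structures of this kind in an arbitrary profile.

**Theorem 1.** *Suppose that $p\le3/4$, Condition 2 holds, and $|A_v|\le pm$ for all $v$. Then*
$$L(\mathbf A)+u(\mathbf A)\ \ge\ \beta^*(\mathbf A)\ \ge\ c\Big(\frac m{p\ln n}+\psi^2m^2\Big).$$

**Proof.** The first inequality is in Lemma 2. The second follows from three claims, because the first term of $\psi$ is the larger one exactly when $p<1/\ln n$.

**Claim 1.** $\beta^*(\mathbf A)\ge cm/(p\ln n)$.

Let $h=\lceil4\ln n\rceil$ and $z=\lfloor m/h\rfloor\ge m/(2h)$.

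First, suppose that $p\ge1/400$. Choose $z$ disjoint directed cycles of length $h$ at random. Each lies inside some $A_v$ with probability at most $np^h\le1/2$. For some choice, at least $z/2$ of them lie in no $A_v$. Their union is admissible and has $\beta\ge z/2$.

Second, suppose that $p<1/400$. Fix disjoint sets $S_1,\dots,S_h$ of size $z$. Put each pair of each $S_i\times S_{i+1}$ into $D$ independently with probability $q=h/(2pm)\le1$. By the arithmetic–geometric mean inequality, the expected number of cycles inside $A_v$ that go around $j$ times is at most
$$\Big(\prod_i q|A_v\cap S_i|\Big)^j\le2^{-hj}.$$
Thus $D$ is admissible with probability at least $1-2n2^{-h}>1/2$.

Moreover, $qz\ge1/(4p)>100$. Given halves of $S_i$ and $S_{i+1}$ are therefore joined by fewer than $qz^2/8$ arcs with probability at most $e^{-qz^2/32}\le e^{-3z}$. There are at most $h4^z$ choices of halves, and $z\ge40\ln n$. Hence some admissible $D$ has at least $qz^2/8$ arcs between all such halves. By Lemma 1, $\beta(D)\ge qz^2/8\ge z/(32p)$.

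**Claim 2.** *If $p<1/\ln n$, then $\beta^*(\mathbf A)\ge cm^2/\lambda^2$.*

By Claim 1, we may assume that $m/\lambda^2$ exceeds a large constant. Let $t=\lfloor1/(16p^2)\rfloor$, and divide $V$ into $h=\lceil n/t\rceil$ groups of at most $t$ individuals. Then $3\le h\le33\lambda$. A group *covers* a pair if one of its members evaluates both alternatives. Each group covers at most a share $tp^2\le1/16$ of all pairs.

Choose disjoint sets $S_1,\dots,S_h$ of size $z=\lfloor m/h\rfloor$ uniformly at random. The share of $S_i\times S_{i+1}$ covered by group $i$ has mean at most $1/16$. Its variance is $O(1/z)$, since each pair meets fewer than $2z$ pairs and the indicators of disjoint pairs have covariance $O(1/m)$. Since $h/z=O(\lambda^2/m)$ is small, Chebyshev's inequality gives a choice for which all $h$ shares are at most $1/8$.

Let $D$ consist, for each $i$, of the pairs in $S_i\times S_{i+1}$ not covered by group $i$. Every cycle of $D$ uses such a pair for each $i$, so $D$ is admissible. By Lemma 1, $\beta(D)\ge z^2/4-z^2/8$.

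**Claim 3.** *If $p\ge1/\ln n$, then $\beta^*(\mathbf A)\ge c\,(m\ln n/(np))^2$.*

Let $t=\lfloor\ln n/(8p)\rfloor$, so that $t\ge\ln n/(16p)$ and $16t^2\le n$. Let $z=\lfloor mt/(16n)\rfloor$. If $z=0$, then $m\ln n/(np)$ is bounded and Claim 1 suffices.

Otherwise, we successively choose disjoint sets of size $z$ until each individual is *served*, that is, evaluates no element of some chosen set. Each set will serve at least $t$ new individuals until fewer than $16t$ remain, and at least one afterwards. Thus at most $n/t+16t\le2n/t$ sets are needed, and at least $7m/8$ alternatives always remain unused.

Suppose that $r\ge16t$ individuals are unserved. On average, an unused alternative is omitted by at least $(1-8p/7)r\ge t$ of them. By convexity of binomial coefficients, some $t$ of them jointly omit a share at least
$$\prod_{j=0}^{t-1}\frac{(1-8p/7)r-j}{r-j}\ge(1-5p/4)^t\ge e^{-4pt}\ge n^{-1/2}$$
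of the unused alternatives. This is at least $z$ alternatives. When fewer than $16t$ individuals remain, each omits at least $m/4-m/8\ge z$ unused alternatives.

Call the chosen sets $S_1,\dots,S_h$, adding further disjoint sets of size $z$ if necessary so that $h\ge3$. Then $D=\bigcup_iS_i\times S_{i+1}$ is admissible, and $\beta(D)\ge z^2/4$ by Lemma 1. **Q.E.D.**

### 3.2 A matching bound for many alternatives

Next, we show that the term $\psi^2m^2$ cannot be improved by more than a constant factor.

**Theorem 2.** *There is a constant $C$ such that, if $p\le1/2$ and $m\ge n^{C/p}$, then with high probability a $p$-random profile satisfies*
$$L(\mathbf A)\le\beta^*(\mathbf A)\le C\psi^2m^2 .$$

We first construct a sparse graph in which a random individual is very likely to see a cycle. We then show that a relation with large $\beta$ contains too many copies of this graph to be admissible. Throughout this subsection, $d=\lceil6/p\rceil$.

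**Lemma 3.** *Let $h\ge2$ and $s$ be integers with $ps\ge40\ln(3h)$. There is a directed graph $H_h$ on disjoint sets $X_1,\dots,X_h$ of size $s$ and $Y_1,\dots,Y_h$ of size $8s$ such that:*

*(i) each node of $Y_j$ has $d$ in-neighbors in $X_{j+1}$ and $d$ out-neighbors in $X_j$, and there are no other arcs;*

*(ii) a $p$-random subset of its nodes is acyclic with probability at most $e^{-ps/10}$.*

**Proof.** Choose all neighborhoods in (i) independently and uniformly, and let $B$ be an independent $p$-random subset. Except with probability $2he^{-ps/8}$, all the sizes $|B\cap X_j|$ lie in $[ps/2,2ps]$. Condition on such sets $B\cap X_j$.

If $B$ is acyclic, order it so that no arc is overruled. By Lemma 1, for some $j$, a half $Q$ of $B\cap X_{j+1}$ lies below a half $Q'$ of $B\cap X_j$. Hence no node of $B\cap Y_j$ has both an in-neighbor in $Q$ and an out-neighbor in $Q'$.

For fixed $j,Q,Q'$, each node of $Y_j$ independently lies in $B$ and has both neighbors with probability at least $p(1-e^{-3/2})^2\ge p/2$. The probability that $B$ is acyclic is therefore at most
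$$2he^{-ps/8}+h2^{4ps}e^{-4ps}\le e^{-ps/10}.$$
Some fixed choice of neighborhoods satisfies the same bound. **Q.E.D.**

A **copy** of $H_h$ in $D$ is an injective map from its $9sh$ nodes to $A$ that sends arcs to arcs.

**Lemma 4.** *There is a constant $C_1\ge1$ with the following property. Let $K\ge100$ be an integer, $ps\ge40\ln(3K)$, and $m\ge s^2K^{C_1d}$. If $D$ is asymmetric and $\beta(D)>10^4m^2/K^2$, then for some $2\le h\le K$ the number of copies of $H_h$ in $D$ is at least*
$$m^{9sh}\exp\big(-C_1sK(\ln K+d)\big).$$

Step 2 below modifies the layering argument of Fox, Keevash and Sudakov (2010). Step 4 is a form of dependent random choice; see Fox and Sudakov (2011).

**Proof.** Put $\kappa=(50/K)^2$ and $\theta=K^{-5}$.

*Step 1: an expanding subgraph.* Define $\tilde D$ on $A\times\{0,1\}$ by the arcs $(a,i)\to(b,1-i)$ for $(a,b)\in D$. Call the second coordinate the *color*. Given an order of $A\times\{0,1\}$, order $A$ by the sum of the two positions. An arc of $D$ is then overruled only if one of its two lifts is. Hence $\beta(\tilde D)\ge\beta(D)>4\kappa m^2$.

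There is a set $\Omega$ of $N\ge2\kappa m$ nodes such that
$$e(X,\Omega\setminus X)\ge\kappa|X||\Omega\setminus X|\quad\text{for all }X\subseteq\Omega. \tag{1}$$
Otherwise, split along violations of (1) until all parts have fewer than $2\kappa m$ nodes. By Remark 1, at most $2\kappa m^2$ arcs between parts are overruled. At most $2\kappa m^2$ arcs lie inside parts, which is a contradiction.

From now on we work inside $\Omega$. By (1), all in-degrees and out-degrees are at least $\kappa N/2$.

For $\mathbf x,\mathbf x'\in\Omega^d$, let $M(\mathbf x,\mathbf x')$ be the set of nodes with an arc from every entry of $\mathbf x$ and an arc to every entry of $\mathbf x'$. For nonempty $S,S'\subseteq\Omega$, let
$$\mu_{S,S'}(a)=\mathbb E\,\frac{\mathbf 1\{a\in M(\mathbf x,\mathbf x')\}}{|M(\mathbf x,\mathbf x')|},$$
where $(\mathbf x,\mathbf x')$ is uniform on $S^d\times(S')^d$ and $0/0=0$. Since $\sum_a\mu_{S,S'}(a)\le1$, we can fix a node $o$ with $\mu_{\Omega,\Omega}(o)\le1/N$.

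*Step 2: layers.* Let $S_1$ be the set of out-neighbors of $o$. For $t\ge2$, let $S_t$ consist of the nodes outside the earlier layers that, for some $1\le g<t$, have at least
$$\max\{2^{-g}|S_{t-g}|,\ \theta N\}$$
in-neighbors in $S_{t-g}$. Fix one such $g$ for each of these nodes and call it the node's *gap*. Every gap satisfies $2^{-g}\ge\theta/2$, since otherwise the node would have entered an earlier layer.

Put $x_t=|S_t|/N$ and $b_t=x_1+\dots+x_t$. We show that $b_K>1-\kappa/4$. Suppose not. Then $\sigma_t=\sqrt{b_t(1-b_t)}\ge\sqrt{\kappa/8}$ for $1\le t\le K$.

For $i<j$, a node of $S_j$ has at most $2^{-(j-1-i)}|S_i|+\theta N$ in-neighbors in $S_i$. A node in no layer has at most $\theta N$ of them. Let $y_t=\sum_{j\ge1}2^{-|j-t|}x_j$. Applying (1) to $S_1\cup\dots\cup S_t$ gives
$$\kappa\sigma_t^2\le K\theta+2\Big(\sum_{i\le t}2^{i-t}x_i\Big)\Big(\sum_{j>t}2^{t-j}x_j\Big)\le K\theta+\frac{y_t^2}2 .$$
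Since $K\theta\le\kappa^2/16$, we obtain
$$y_t\ge\sqrt\kappa\,\sigma_t\qquad(1\le t\le K). \tag{2}$$

Write $b_j=\sin^2\varphi_j$ with $0=\varphi_0\le\varphi_1\le\dots\le\pi/2$. Let $z_j=\varphi_j-\varphi_{j-1}$ and $\omega_t=\sum_j2^{-|j-t|/2}z_j$. Then $\sum_t\omega_t<10$, so some $t\le K$ has $\omega_t\le10/K=\sqrt\kappa/5$. Both $\varphi_j$ and $\varphi_{j-1}$ are within $2^{|j-t|/2}\omega_t$ of $\varphi_t$. Hence
$$x_j=\sin z_j\,\sin(\varphi_j+\varphi_{j-1})\le z_j\big(2\sigma_t+2\cdot2^{|j-t|/2}\omega_t\big).$$
It follows that $y_t\le2\sigma_t\omega_t+2\omega_t^2<\sqrt\kappa\,\sigma_t$, contrary to (2).

Consequently, for some $t_1\le K$, the set $I_1$ of in-neighbors of $o$ in $S_{t_1}$ has at least $\kappa N/(4K)\ge\theta N$ elements. By asymmetry, $t_1>1$.

*Step 3: a closed chain.* Call a node $a$ *good* if $\mu_{S_i,S_j}(a)\le2K^2/(\theta N)$ for all nonempty layers with $i,j\le K$. At most $\theta N/2$ nodes are not good.

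Put $a_0=o$. Suppose that $a_{j-1}$ has the color of $o$, and that $I_j\subseteq S_{t_j}$ is a set of at least $\theta N$ of its in-neighbors. If $t_j=1$, put $h=j$, $U_h=I_h$ and $a_h=o$, and stop.

Otherwise, for some $g_j\ge1$, at least a share $2^{-g_j}$ of $I_j$ has gap $g_j$. Each of these nodes has at least $2^{-g_j-1}|S_{t_j-g_j}|$ good in-neighbors in $S_{t_j-g_j}$. By averaging, some good $a_j\in S_{t_j-g_j}$ has a set $U_j\subseteq I_j$ of out-neighbors with
$$|U_j|\ge2^{-2g_j-1}|I_j| .$$
The node $a_j$ has the color of $o$, so it is not in $S_1$ and has a gap $g_j'$. Put $t_{j+1}=t_j-g_j-g_j'$, and let $I_{j+1}$ be its set of in-neighbors in $S_{t_{j+1}}$.

The process stops with $2\le h\le K$. Cyclically, each $a_j$ has arcs from all of $U_{j+1}$ and to all of $U_j$. Let $\rho_j=|U_j|/|S_{t_j}|$. The gaps used sum to less than $K$, and each satisfies $2^{-g}\ge\theta/2$. Therefore
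$$\prod_{j=1}^h\rho_j\ge\theta\,8^{-K},\qquad |U_j|\ge\theta^3N/8. \tag{3}$$

*Step 4: counting copies.* Map the nodes of each $X_j$ independently and uniformly into $U_j$. For $y\in Y_j$, let $M_y=M(\mathbf x,\mathbf x')$, where $\mathbf x$ and $\mathbf x'$ list the images of its in-neighbors and out-neighbors. This set contains $a_j$. Map each $y$ independently and uniformly into $M_y$. The resulting random map $\phi$ sends arcs to arcs.

Let $Z_j=\mathbb E[N/|M_y|]$ for $y\in Y_j$. The goodness of $a_j$ and the choice of $o$ give
$$Z_j\le\frac{2K^2}{\theta}(\rho_j\rho_{j+1})^{-d}\quad(j<h),\qquad Z_h\le(8/\theta^3)^{2d}.$$
By (3), $Z_j\le K^{O(d)}$ and $\sum_j\ln Z_j=O(K(\ln K+d))$.

Two given nodes of $H_h$ are sent to the same alternative, ignoring colors, with probability at most $\max_j\max\{1/|U_j|,Z_j/N\}\le K^{O(d)}/m$. If $C_1$ is large, no such coincidence occurs with probability at least $3/4$.

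Let $\Pr(\phi)$ be the probability of the outcome $\phi$, and put
$$\xi(\phi)=\ln\big(N^{9sh}\Pr(\phi)\big)=s\sum_j\ln\frac N{|U_j|}+\sum_y\ln\frac N{|M_y|}\ \ge0 .$$
By (3) and Jensen's inequality, $\mathbb E\xi\le\xi_0$ for some positive $\xi_0=O(sK(\ln K+d))$. Thus, with probability at least $1/4$, there is no coincidence and $\xi\le2\xi_0$. There must be at least $N^{9sh}e^{-2\xi_0}/4$ such outcomes. The color of each image is predetermined, so they give distinct copies in $D$. Since $N\ge m/K^2$, the lemma follows. **Q.E.D.**

**Proof of Theorem 2.** Let $K=\lfloor1/(140C_1\psi)\rfloor$. If $K<100$, the bound $\beta^*\le m^2$ suffices. Otherwise, $K\le n$ and $p\ge n^{-1/2}$. Put $s=\lceil m^{1/4}\rceil$. For large $C$, the numerical assumptions of Lemma 4 hold. Since $d\le7/p$,
$$C_1sK(\ln K+d)\le7C_1sKpn\psi\le psn/20. \tag{4}$$

Call an injective map from the nodes of $H_h$ to $A$ *undetected* if the preimage of every $A_v$ is acyclic. These preimages are independent $p$-random subsets. By Lemma 3, the expected number of undetected maps is at most $m^{9sh}e^{-psn/10}$. By Markov's inequality, except with probability $Ke^{-psn/20}=o(1)$, there are fewer than $m^{9sh}e^{-psn/20}$ of them for every $2\le h\le K$.

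Every copy of $H_h$ in an admissible relation is undetected. By Lemma 4 and (4), every admissible $D$ therefore has $\beta(D)\le10^4m^2/K^2=O(\psi^2m^2)$. **Q.E.D.**

### 3.3 An arbitrary number of alternatives

Some restriction on $m$ is necessary in Theorem 2. For example, at $p=1/2$, the first term in Theorem 1 dominates the second when $m=o(n^2/(\ln n)^3)$. We now show that, up to logarithmic factors, these two terms account for the whole loss.

**Theorem 3.** *There is a constant $C$ such that, if $p\le1/2$, then with high probability a $p$-random profile satisfies*
$$L(\mathbf A)\le\beta^*(\mathbf A)\le C(\ln mn)^C\Big(\frac mp+\frac{m^2}{\lambda^2}\Big).$$

A relation with large $\beta$ supports a balanced flow that crosses every large cut heavily. An acyclic $A_v$, on the other hand, has a cut that is crossed in only one direction. We extend such cuts beyond $A_v$ and obtain a contradiction.

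Let $\ell=\ln(mn)$, $\eta=10^{-3}$ and $\Lambda=C_0\ell$, where $C_0$ is a large constant. In this subsection, $x\lesssim y$ means $x\le C\ell^Cy$ for an absolute constant $C$. We write $\mathbb E_v$ for the average over $v\in V$, and $x_+=\max\{x,0\}$. For $S\subseteq A$, let
$$\operatorname{dev}_v(S)=\Big(\big||S\cap A_v|-p|S|\big|-\eta p|S|-\Lambda\Big)_+ .$$

The sets that we consider depend on $\mathbf A$. We control them by counting short descriptions, an idea that goes back to Kleitman and Winston (1982). A **description** of a family $(S_v)_{v\in V}$ consists of lists and a formula.

- A list contains alternatives, or ordered pairs of alternatives, or pairs $(v,a)\in V\times A$. A list of the last kind specifies a set for each $v$.
- The formula builds $S_v$ from the listed sets. It uses Boolean operations and the operation "take the alternatives with at least $j$ arcs of a given list to (or from) a given set."

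Fix a binary encoding that uses $O(\ell)$ bits per entry or symbol. A string determines its family without reference to $\mathbf A$.

**Lemma 5.** *With high probability, for every $b$, every family with a description of $b$ bits satisfies $\sum_v\operatorname{dev}_v(S_v)=O(b+\ell)$.*

**Proof.** A binomial variable $X$ with mean $\mu$ satisfies $\mathbb Ee^{\pm\eta(X-\mu)}\le e^{\eta^2\mu}$. Hence, for a fixed set $S$,
$$\mathbb Ee^{\eta\operatorname{dev}_v(S)}\le1+2e^{-\eta\Lambda}\le1+1/n .$$
For a fixed family, $\eta\sum_v\operatorname{dev}_v(S_v)$ therefore exceeds $2b+\ell$ with probability at most $e^{1-2b-\ell}$. Summing over the $2^b$ strings and over $b$ gives $O(e^{-\ell})$. **Q.E.D.**

Call a profile **typical** if it satisfies the conclusion of Lemma 5 and
$$|V(a)|=(1\pm\eta)np,\qquad|V(a)\cap V(b)|=(1\pm\eta)np^2\qquad\text{for all }a\ne b. \tag{5}$$

Let $\Omega\subseteq A$ have $N$ elements. For $w:\Omega\times\Omega\to[0,1]$, write $w(X,Y)$ for its sum over $X\times Y$. We call $w$ **balanced** if $w(y,\Omega)=w(\Omega,y)$ for all $y$. In that case, put
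$$\delta(y)=w(y,\Omega),\quad\delta_0=\min_y\delta(y),\quad W=w(\Omega,\Omega),\quad\mathcal E=pN+W/n,\quad B_v=A_v\cap\Omega .$$

**Lemma 6.** *Let the profile be typical, and let $w$ be balanced with $\delta_0\ge\Lambda/(\eta p)$. Let $Z_v\subseteq B_v$ satisfy $w(Z_v,B_v\setminus Z_v)=0$, and put $F_v=w(B_v\setminus Z_v,Z_v)$. Then there are sets $T_v\subseteq\Omega$ with $T_v\cap B_v\subseteq Z_v$ such that*
$$\mathbb E_v\big[F_v+p\,w(Z_v\setminus T_v,\Omega)+p^2w(T_v,\Omega\setminus T_v)\big]\lesssim\mathcal E, \tag{6}$$
$$\mathbb E_v\big[\operatorname{dev}_v(T_v)+\operatorname{dev}_v(\Omega\setminus T_v)\big]\lesssim\mathcal E/(p\delta_0). \tag{7}$$

**Proof.** *Step 1: degrees.* Let
$$\varepsilon_v(y)=\big(|w(y,B_v)-p\delta(y)|-2\eta p\delta(y)\big)_++\big(|w(B_v,y)-p\delta(y)|-2\eta p\delta(y)\big)_+$$
and $\varepsilon_v=\sum_{y\in\Omega}\varepsilon_v(y)$. For $0<\tau<1$, list the set $\{b:w(y,b)>\tau\}$, apply Lemma 5 to this constant family, and integrate over $\tau$. Do the same for incoming weights. Since $\Lambda\le\eta p\delta(y)$, we obtain $\sum_v\varepsilon_v(y)\lesssim\delta(y)$. Thus
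$$\mathbb E_v\varepsilon_v\lesssim W/n\le\mathcal E. \tag{8}$$

*Step 2: short descriptions.* Let $X_v\subseteq\Omega$ be any family and let $s\ge\Lambda$. We claim that there is a family $(S_v)$ with a description of $\lesssim1+(W+\sum_v|X_v|)/s$ bits such that
$$\{y:w(y,X_v)\ge(1+\eta)s\}\subseteq S_v\subseteq\{y:w(y,X_v)\ge s\}. \tag{9}$$

Take a $(\Lambda/s)$-random subset $Q$ of $\Omega$. For $b\in Q$, list each pair $(y,b)$ independently with probability $w(y,b)$. Also list the sets $X_v\cap Q$. The expected number of entries is $\Lambda(W+\sum_v|X_v|)/s$.

The number of listed pairs from $y$ to $X_v\cap Q$ is a sum of independent indicators with mean $\Lambda w(y,X_v)/s$. Let $S_v$ contain $y$ when this number is at least $(1+\eta/2)\Lambda$. For large $C_0$, the Chernoff bounds give (9) for all $v$ with probability greater than $1/2$. By Markov's inequality, one such outcome has at most twice the expected number of entries. The same argument applies to $w(X_v,y)$.

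*Step 3: the sets $T_v$.* Divide $\Omega$ into $O(\ell)$ classes $\{y:\Delta\le\delta(y)<2\Delta\}$, where $\Delta=2^i\delta_0$. On each class, let $T_v$ agree with the set given by Step 2 for $w(Z_v,y)$ and $s=p\Delta/4$.

Every $y\in T_v$ has $w(Z_v,y)>0$, so $T_v\cap B_v\subseteq Z_v$. Every $y\notin T_v$ has $w(Z_v,y)\le p\delta(y)/3$, and hence $w(B_v\setminus Z_v,y)\ge p\delta(y)/2-\varepsilon_v(y)$. Summing over $y\in Z_v\setminus T_v$ gives
$$p\,w(Z_v\setminus T_v,\Omega)\le2F_v+2\varepsilon_v. \tag{10}$$

A class has at most $W/\Delta$ members, and $\sum_v|Z_v|\le2npN$ by (5). Let $(U_v)$ be either $(T_v)$ or $(\Omega\setminus T_v)$. For $0<t\le N$, using only the classes with $2\Delta>t$, we see that
$$\big(U_v\cap\{y:\delta(y)\ge t\}\big)_v\ \text{ has a description of }\lesssim n\mathcal E/(pt)\text{ bits.} \tag{11}$$
With $t=\delta_0$, Lemma 5 gives (7).

*Step 4: comparing sums.* Let $X_v\subseteq\Omega$ be any family, $\alpha\in\{1,2p\}$, and $g_v(y)=\min\{w(y,X_v),\alpha\delta(y)\}$. We claim that
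$$\sum_{y\in U_v\cap B_v}g_v(y)=(1\pm4\eta)\,p\sum_{y\in U_v}g_v(y)\pm r_v,\qquad\mathbb E_vr_v\lesssim\mathbb E_v|X_v|+\alpha\mathcal E/p, \tag{12}$$
where $r_v\ge0$. The same holds with $w(X_v,y)$ in the definition of $g_v$.

Consider the $O(\ell)$ values $s_i=\Lambda(1+\eta)^i\le\alpha N$, $i\ge0$. Let $S_v^i$ be the set given by Step 2 for $s_i$, intersected with $U_v\cap\{y:\alpha\delta(y)\ge s_i\}$. By (9), the function $\sum_i\eta s_i\mathbf 1_{S_v^i}$ differs from $g_v$ on $U_v$ by at most $\eta g_v+\Lambda$. Applying the definition of $\operatorname{dev}_v$ to each $S_v^i$ gives the first part of (12), with
$$r_v=O\Big(\Lambda|B_v|+\Lambda pN+\sum_is_i\big(\Lambda+\operatorname{dev}_v(S_v^i)\big)\Big).$$
By Step 2, (11) and Lemma 5,
$$s_i\,\mathbb E_v\operatorname{dev}_v(S_v^i)\lesssim s_i+W/n+\mathbb E_v|X_v|+\alpha\mathcal E/p .$$
Since $s_i\le\alpha N\le\alpha\mathcal E/p$ and $\mathbb E_v|B_v|\le2pN$, the claim follows.

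*Step 5: conservation of flow.* We drop the subscript $v$. Let $J=T\cap B$, $J'=B\setminus T$, and $\chi=w(T,\Omega\setminus T)$. By balance, also $\chi=w(\Omega\setminus T,T)$.

First, apply (12) with $U=T$, $X=\Omega\setminus T$ and $\alpha=1$. This compares $w(J,\Omega\setminus T)$ with $p\chi$, with average additive error $\lesssim\mathcal E/p$. Second, apply its incoming version with $U=\Omega\setminus T$, $X=J$ and $\alpha=2p$. Truncation at $2p\delta(y)$ changes either sum by at most $\varepsilon$. This compares $w(J,J')$ with $p\,w(J,\Omega\setminus T)$, with average additive error $\lesssim\mathcal E$. Repeating both steps with $T$ and its complement exchanged, we obtain
$$w(J,J')=(1\pm9\eta)p^2\chi\pm r',\qquad w(J',J)=(1\pm9\eta)p^2\chi\pm r',\qquad\mathbb E_vr'\lesssim\mathcal E. \tag{13}$$

All weight from $J$ to $J'$ ends in $Z\setminus T$. By (10),
$$w(J,J')\le2p\,w(Z\setminus T,\Omega)+\varepsilon\le4F+5\varepsilon .$$
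Hence (13) gives
$$p^2\chi\le5F+O(\varepsilon+r'). \tag{14}$$

On the other hand, the sum of $w(B,y)-w(y,B)$ over $y\in Z$ equals $F$, and its sum over $y\in J$ equals $w(J',J)-w(J,J')$. Using (10) for the remaining terms,
$$w(J',J)-w(J,J')\ge F-4\eta p\,w(Z\setminus T,\Omega)-\varepsilon\ge F/2-2\varepsilon .$$
By (13) and (14), the left side is at most $90\eta F+O(\varepsilon+r')$. Thus $F=O(\varepsilon+r')$. Together with (8), (10) and (14), this proves (6). **Q.E.D.**

**Proof of Theorem 3.** Let $\Gamma=C_2\ell^{C_2}$, where $C_2$ is large. The constants hidden in $\lesssim$ will not depend on $C_2$. If $\lambda^2\le\Gamma$, the theorem is immediate. Otherwise, the profile is typical with high probability, by Lemma 5 and the Chernoff bounds. Fix a typical profile and an admissible $D$.

We claim that every $\Omega\subseteq A$ with $N\ge2$ elements has a nonempty proper subset $X$ with
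$$e(X,\Omega\setminus X)\le C\ell\gamma|X||\Omega\setminus X|,\qquad\text{where }\gamma=\Gamma\Big(\frac1{pN}+\frac1{\lambda^2}\Big). \tag{15}$$
Since $|X||\Omega\setminus X|/N\le\min\{|X|,|\Omega\setminus X|\}$, the theorem then follows from Remark 1.

Suppose that (15) fails for $\Omega$. By Remark 2, we can send $\gamma$ units between all ordered pairs of $\Omega$ along arcs of $D$ inside $\Omega$. The total flow $w$ takes values in $[0,1]$, is balanced, and satisfies
$$w(X,\Omega\setminus X)\ge\gamma|X||\Omega\setminus X|\quad\text{for all }X\subseteq\Omega. \tag{16}$$
In particular, $\gamma\le1$, $pN\ge\Gamma$, and $\delta_0\ge\gamma N/2\ge\Lambda/(\eta p)$. By (5),
$$\mathbb E_v(|B_v|-pN)^2\le4\eta p^2N^2,\qquad\mathbb E_v\,w(B_v,B_v)\ge p^2W/2. \tag{17}$$
Order each $B_v$ so that no arc of $D$ is overruled. Any bottom segment can serve as $Z_v$ in Lemma 6. We use two choices.

First, choose the segment that maximizes $F_v$. For $j>0$, arcs whose ends are at most $j$ positions apart have total weight at most $j|B_v|$. Every other arc enters more than $j$ bottom segments, so these arcs have total weight at most $|B_v|F_v/j$. Optimizing over $j$ gives $w(B_v,B_v)\le2|B_v|\sqrt{F_v}$. (Huang et al. (2013) use a similar count.)

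By (6), (17) and the Cauchy–Schwarz inequality, $W\lesssim N\sqrt{\mathcal E}/p$. Substituting into $\mathcal E=pN+W/n$ yields
$$\mathcal E\lesssim pN+\frac{N^2}{(np)^2}=\frac{\gamma p^2N^2}\Gamma. \tag{18}$$

Second, let $Z_v$ consist of the lowest $\lfloor|B_v|/2\rfloor$ elements, and take $T_v$ from Lemma 6. By (6), (7), (18) and $\delta_0\ge\gamma N/2$,
$$\mathbb E_v\big[|Z_v\setminus T_v|+\operatorname{dev}_v(T_v)+\operatorname{dev}_v(\Omega\setminus T_v)+\Lambda\big]\lesssim pN/\Gamma .$$
For large $C_2$, this and (17) show that at least half of the individuals have $|B_v|\ge pN/2$ and have the bracketed quantity at most $pN/100$. For them, $T_v\cap B_v$ and $B_v\setminus T_v$ each have at least $pN/5$ elements. By the definition of $\operatorname{dev}_v$, both $T_v$ and $\Omega\setminus T_v$ then have at least $N/6$ elements.

By (16), $\mathbb E_vw(T_v,\Omega\setminus T_v)\ge\gamma N^2/72$. By (6) and (18), the same average is $\lesssim\gamma N^2/\Gamma$. This is a contradiction for large $C_2$. **Q.E.D.**

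We now consider a planner who chooses both the profile and the ARF.

**Corollary 1.** *Suppose that $p\le1/2$ and Condition 2 holds. The least loss among non-trivial profiles with all $|A_v|\le pm$ is within a factor $C(\ln mn)^C$ of $m/p+m^2/\lambda^2$. If $m\ge n^{C/p}$, it is $\Theta(\psi^2m^2)$.*

**Proof.** Theorem 1 gives the lower bounds. For the upper bounds, give $\lfloor n/2\rfloor$ individuals a $(p/2)$-random profile. With positive probability, all their sets have sizes in $[2,pm]$, the bound of Theorem 3 holds, and so does that of Theorem 2 when it applies.

Divide $A$ into $\lceil4/p\rceil$ nearly equal parts. Give each remaining individual a union of two parts, so that every such union is used. This is possible because $np^2\ge\lambda_0$. The resulting profile is non-trivial, and adding individuals cannot increase $\beta^*$. **Q.E.D.**

## 4 Proportions of evaluability profiles

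The uniform distribution on evaluability profiles is that of a $1/2$-random profile conditioned on $|A_v|\ge2$ for all $v$.

First, fix $n$ and let $m\to\infty$. The conditioning event has probability tending to one. With probability tending to one, two given individuals also share at least three alternatives, so $G$ has a cycle through the union of their sets. Any given individual evaluates this entire union with probability at most $(3/4)^m$. Hence the proportion of profiles satisfying Condition 1 tends to zero.

Second, we determine how large the loss usually is.

**Corollary 2.** *Suppose that $p\le1/2$ and Condition 2 holds. With high probability, the loss of a $p$-random profile is within a factor $C(\ln mn)^C$ of $m/p+m^2/\lambda^2$, and it is $\Theta(\psi^2m^2)$ if $m\ge n^{C/p}$. In particular, for $n\ge4\lambda_0$ and $m\ge n^{C}$, the proportion of evaluability profiles satisfying*
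$$c\Big(\frac{m\ln n}n\Big)^2\le L(\mathbf A)\le C\Big(\frac{m\ln n}n\Big)^2$$
*tends to one as $m\to\infty$.*

**Proof.** The upper bounds are Theorems 2 and 3. Condition 2 implies $pm\ge\max\{(\ln n)^2,m/\sqrt n\}$, which tends to infinity with $m$. Thus, with high probability, $2\le|A_v|\le3pm/2$ for all $v$, and Theorem 1 applies with $3p/2$ in place of $p$.

It remains to bound $u(\mathbf A)$, whose mean is at most $m^2e^{-\lambda}$. If $\lambda\ge3\ln m$, then $u(\mathbf A)=0$ with high probability. Otherwise, note that disjoint pairs contribute independently, so the variance is $O(m^3)$. With high probability, $u(\mathbf A)\le m^2e^{-\lambda}+m^{7/4}$. For large $\lambda_0$ and $m$, this is less than half of the bound in Theorem 1.

The last statement is the case $p=1/2$. **Q.E.D.**

## 5 Concluding Remarks

Theorem 1 exhibits one collection of submitted rankings at which every aggregated ranking has many violations. Randomizing the ARF therefore cannot avoid the bound. Within the ranges of Corollaries 1 and 2, careful design of a non-trivial profile also gains little over random assignment: at most a polylogarithmic factor, and only a constant factor when $m\ge n^{C/p}$.

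We have not determined the best constants, or the exact logarithmic factors when $m<n^{C/p}$. Our upper bounds assume $p\le1/2$. They use an ARF that minimizes the number of overruled comparisons, which need not satisfy independence of irrelevant alternatives. Finally, the loss is a worst-case quantity, and rankings that reflect a common view of quality may be much easier to aggregate.

## Reference

Ando, K., Ohara, A., Yamamoto, Y. 2003. Impossibility theorems on mutual evaluation (in Japanese). Journal of the Operations Research Society of Japan 46, 523–532.

Fox, J., Keevash, P., Sudakov, B. 2010. Directed graphs without short cycles. Combinatorics, Probability and Computing 19, 285–301.

Fox, J., Sudakov, B. 2011. Dependent random choice. Random Structures & Algorithms 38, 68–99.

Huang, H., Ma, J., Shapira, A., Sudakov, B., Yuster, R. 2013. Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. Combinatorics, Probability and Computing 22, 859–873.

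Kalai, G. 2002. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. Advances in Applied Mathematics 29, 412–426.

Keller, N. 2012. A tight quantitative version of Arrow's impossibility theorem. Journal of the European Mathematical Society 14, 1331–1355.

Kleitman, D.J., Winston, K.J. 1982. On the number of graphs without 4-cycles. Discrete Mathematics 41, 167–172.

Leighton, T., Rao, S. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. Journal of the ACM 46, 787–832.

Mossel, E. 2012. A quantitative Arrow theorem. Probability Theory and Related Fields 154, 49–88.

Ohbo, K., Tsurutani, M., Umezawa, M., Yamamoto, Y. 2005. Social welfare function for restricted individual preference domain. Pacific Journal of Optimization 1, 315–325.

Okumura, Y. 2024. Aggregating incomplete rankings. arXiv:2402.16309. Published in Mathematical Social Sciences 136 (2025).

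Okumura, Y. 2026. Testing a graph-theoretic condition for aggregating incomplete rankings: A technical note. arXiv:2605.20679.

Slater, P. 1961. Inconsistencies in a schedule of paired comparisons. Biometrika 48, 303–312.

Xu, Y., Zhao, H., Shi, X., Zhang, J., Shah, N.B. 2018. On strategyproof conference peer review. arXiv:1806.06266.
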